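\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,natbib,enumerate}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\fw}{\mathrm{fw}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\fl}[1]{\lfloor #1\rfloor}
\newcommand{\one}{\mathbf{1}}

\title{\textsc{Tight Nash Equilibria in Trading Networks:\\
Exact Thresholds for Competitive Equilibrium}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the trading network game of Finster, Goldberg, Lock and Tullii, a Nash equilibrium is $\varepsilon$-tight if bid and ask differ by at most $\varepsilon$ on each trade. For integer valuations we determine, on every network, exactly how small $\varepsilon$ must be to guarantee that the resulting allocation is supported by competitive prices. Under full substitutability the condition is $\varepsilon<1/\tau$, where $\tau$ is the largest number of trades that a trail can cross from seller to buyer. Integral supporting prices can then be computed from the offers alone. For these preferences we also find the exact worst-case price error and welfare loss for every $\varepsilon$. Without substitutability the condition is $\varepsilon<1/\beta$, for a second network parameter $\beta$ that equals the number of trades on a tree. On every $12$-edge-connected network, $\log\beta=\Theta(h)$, where $h$ sums over all trades the logarithm of the larger endpoint degree. The ratio $(\log\beta)/h$ tends to $1/2$ as the edge connectivity grows.
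\end{abstract}

\section{Introduction}

A narrow gap between bids and asks is commonly read as evidence that a market is competitive. In a network of bilateral trades this reading needs care, because a gain from trade may be divided among many intermediaries and vanish in their spreads. We ask how narrow the gaps must be, in the trading network model of \citet{H13}.

\citet{FGLTa} formalized this question. They introduced a game in which agents post offers, and called a Nash equilibrium $\varepsilon$-tight if the two offers on each trade are within $\varepsilon$. Their Theorem~1, which concerns integer valuations and whose proof uses full substitutability, states that the outcome extends to an integral competitive equilibrium when $\varepsilon<1/(2\Delta-2)$. Here $\Delta$ is the maximum degree. That statement does not hold as written (Examples~\ref{ex:path} and~\ref{ex:price}). The December 2026 revision \citep[Theorem~4.6]{FGLTb} replaces it with a bound on the welfare loss and the price error by the \emph{total} spread, for integer, fully substitutable valuations. With $m$ trades, this gives errors of at most $m\varepsilon$, and efficiency when $\varepsilon<1/m$. It is the best guarantee for this game that we know of.

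We determine the exact threshold on each network, both with and without substitutability. Valuations are integral throughout.

\subsection{Contributions}

Our first result concerns fully substitutable markets (Theorem~\ref{thm:main}). Let $\tau$ be the largest number of trades that a trail can cross from seller to buyer. Every $\varepsilon$-tight Nash allocation is supported by integral prices when $\varepsilon<1/\tau$. For every $\varepsilon$ the price error is at most $\tau\varepsilon$, and the welfare loss is bounded by a packing of trails. Always $\tau\le m$, and the gap can be large: on a tree, $\tau$ is at most the diameter. If the agreed prices are integers, we also recover the original conclusion that the outcome extends \emph{with its prices unchanged}. The condition for this is $\varepsilon<1/\ell$, where $\ell$ is the length of a longest directed trail. In a two-sided market of any size it reads $\varepsilon<1$. All four bounds are best possible on every network.

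Second, we solve the efficiency question for each individual profile of offers (Theorem~\ref{thm:offers}). Among the fully substitutable markets in which given offers form a Nash equilibrium, one market is the worst case for both welfare and supporting prices. An observer who sees only the offers can therefore compute the exact worst-case welfare loss in polynomial time. When it is zero, she can compute integral prices that are competitive in all of these markets at once.

Third, we remove substitutability. For arbitrary preferences the exact threshold is $1/\beta$, where $\beta$ depends only on the undirected network (Theorem~\ref{thm:general}). Below it, a tight Nash equilibrium certifies that a competitive equilibrium exists, whatever the complementarities and however large the values. Theorem~\ref{thm:beta} estimates $\beta$. It equals $m$ on trees. We determine $\log\beta$ up to a constant factor on every $12$-edge-connected network, and asymptotically as the connectivity grows. For example, suppose each of $r$ sellers has one possible trade with each of $r$ buyers. Then $\varepsilon<1/r^2$ suffices for substitutes, whereas the threshold for arbitrary preferences is $r^{-(1/2+o(1))r^2}$.

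\subsection{Further Related Literature}

That approximate optimality implies exact optimality for integer data, once the error is below the inverse length of an augmenting cycle, is a classical principle for assignments and flows \citep{B88,GT90}. We apply it through the exchange arguments of \citet{M96}, and our Lemma~\ref{lem:exchange} is a form of his upper-bound lemma. \citet{CEV21} compute trading network equilibria by submodular flows, and \citet{PW20} compute exact Walrasian prices for substitutes. Their algorithms access the agents' preferences, whereas ours sees only offers. The idea of rounding asks down or bids up comes from \citet{FGLTa}. Tight equilibria are the terminal states of the negotiation dynamic of \citet{L24}, so our results say which step sizes make those states competitive. We make no claim about termination.

For general preferences we use the linear programming view of equilibrium existence \citep{BM97}. Our primitive weightings are network analogues of minimal balanced collections \citep{S67} and of minimal pseudo-codewords \citep{VK05}. \citet{AV97} used ill-conditioned $0/1$ matrices to construct indecomposable regular hypergraphs of very large degree, and \citet{PrW15} encode arbitrary linear programs in local consistency constraints on graphs built for the purpose. Our lower bound uses the matrices of Alon and Vu. The additional step is to combine one such matrix per agent inside a \emph{prescribed} network so that their effects multiply.

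\subsection{Organization}

Section~\ref{sec:market} recalls the market. Section~\ref{sec:game} treats the game under full substitutability, and Section~\ref{sec:general} treats arbitrary preferences. Complete proofs are in Appendix~\ref{app}.

\subsection{Notation}

For a vector $p$ and a set $S$, put $p(S)=\sum_{\omega\in S}p_\omega$. The symbol $\sd$ denotes symmetric difference. Logarithms have base $2$. Connectivity, trees and cycles refer to the undirected network.

\section{The Trading Network Market}\label{sec:market}

A \emph{network} $G=(I,\Omega)$ is a loopless directed multigraph with $n$ agents and $m\ge1$ trades. Each trade points from its seller to its buyer. Agent $i$ buys the trades $\Omega_{i\leftarrow}$ and sells the trades $\Omega_{i\rightarrow}$. Their union is $\Omega_i$, her degree is $d_i=|\Omega_i|$, and $\Delta=\max_i d_i$. For $\Phi\subseteq\Omega$, put $\Phi_i=\Phi\cap\Omega_i$.

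A \emph{market} on $G$ gives each agent a valuation $v^i:2^{\Omega_i}\to\Z\cup\{-\infty\}$ with $v^i(\emptyset)=0$. At prices $p$ she \emph{demands} the bundles $\Psi\subseteq\Omega_i$ that maximize
\[
u^i(\Psi,p)=v^i(\Psi)-p(\Psi\cap\Omega_{i\leftarrow})+p(\Psi\cap\Omega_{i\rightarrow}).
\]

\subsection{Full Substitutability}

We use full substitutability only through the following characterization, which the reader may take as the definition.

\begin{fact}[\citealp{H19}; see also \citealp{FY03}]\label{fact:FS}
The valuation $v^i$ is fully substitutable if and only if $f(X)=v^i(X\sd\Omega_{i\rightarrow})$ is M$^\natural$-concave. That is, for all $X,Y$ of finite value and $\omega\in X\setminus Y$,
\[
f(X)+f(Y)\le f(X\sd E)+f(Y\sd E)
\]
holds for $E=\{\omega\}$ or for some $E=\{\omega,\chi\}$ with $\chi\in Y\setminus X$.
\end{fact}

Matroid rank functions are M$^\natural$-concave, and so are submodular functions on two elements. The property is preserved by adding an affine function and by summing functions on disjoint ground sets \citep{M03,M16}. A market is fully substitutable if all its valuations are.

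\subsection{Efficiency and Competitive Equilibrium}

An allocation $\Phi\subseteq\Omega$ has welfare $W(\Phi)=\sum_i v^i(\Phi_i)$ and \emph{welfare loss} $\max_\Psi W(\Psi)-W(\Phi)$. It is \emph{efficient} if the loss is zero. Prices $p\in\R^\Omega$ \emph{support} $\Phi$ if every agent $i$ demands $\Phi_i$ at $p$. We then call $(p,\Phi)$ a \emph{competitive equilibrium} and $p$ \emph{competitive}.

\begin{fact}[\citealp{H13}]\label{fact:CE}
In any market, supported allocations are efficient, and competitive prices support every efficient allocation. Every fully substitutable market has a competitive equilibrium. These statements also hold for valuations in $\R\cup\{-\infty\}$.
\end{fact}

\section{The Trading Network Game}\label{sec:game}

In the game of \citet{FGLTa}, the seller of each trade $\omega$ posts an ask $a_\omega\in\R$ and its buyer posts a bid $b_\omega\in\R$. Write $\sigma=(a,b)$ for the profile and $\delta_\omega=a_\omega-b_\omega$ for the spread. A trade with $\delta_\omega=0$ is \emph{active} and is executed at the common offer. The set $\Phi$ of active trades, together with their prices, is the \emph{outcome}.

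By changing her own offers, an agent can obtain any bundle at her partners' offers. Hence $\sigma$ is a \emph{Nash equilibrium} exactly when each agent $i$ demands $\Phi_i$ at her partners' offers. It is \emph{$\varepsilon$-tight} if $|\delta_\omega|\le\varepsilon$ for all $\omega$.

\subsection{Exact Thresholds under Full Substitutability}

Two examples show what form a correct statement can take. First, no positive threshold can depend on $\Delta$ alone.

\begin{example}\label{ex:path}
Trades $\omega_1,\dots,\omega_k$ form a directed path from a producer with zero cost to a consumer with value $1$. Each intermediary has value $0$ for both or neither of her trades, and $-1$ for exactly one. The market is fully substitutable. Bids $(j-1)/k$ and asks $j/k$ on $\omega_j$ form a $1/k$-tight Nash equilibrium with no trade, although executing all trades gives welfare $1$. For $k\ge3$ we have $1/k<1/(2\Delta-2)=1/2$.
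\end{example}

Second, non-integral agreed prices may have to change, however small $\varepsilon$ is. \citet{FGLTb} also allow for this.

\begin{example}\label{ex:price}
Two sellers with zero cost offer one trade each to a buyer, who has value $1$ for every nonempty bundle. Let $0<\varepsilon<1$. Both asks are $\varepsilon$, and the bids are $\varepsilon$ and $0$. This is an $\varepsilon$-tight Nash equilibrium in which the first trade is executed at price $\varepsilon$. Supporting prices must satisfy $0\le p_1\le p_2\le0$.
\end{example}

\begin{definition}
A \emph{trail} $T$ is a sequence $i_0,\omega_1,i_1,\dots,\omega_k,i_k$ in which the trades are distinct and $\omega_j$ joins $i_{j-1}$ and $i_j$. Agents may repeat. The trade $\omega_j$ is \emph{forward} if $i_{j-1}$ is its seller, and $\fw(T)$ is the number of forward trades. Let $\tau(G)=\max_T\fw(T)$. Let $\ell(G)$ be the largest length of a \emph{directed} trail, that is, one whose trades are all forward.
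\end{definition}

Clearly $1\le\ell\le\tau\le m$, and $\tau=m$ only if all trades form one directed trail. In a supply chain with $r$ tiers, where every trade goes to a later tier, $\ell\le r-1$.

\begin{theorem}\label{thm:main}
Let $\varepsilon>0$, and let $\sigma$ be an $\varepsilon$-tight Nash equilibrium, with active trades $\Phi$, of a fully substitutable market on $G$ with integer valuations.
\begin{enumerate}[(i)]
\item If $\varepsilon<1/\tau(G)$, then $\Phi$ is supported by integral prices.
\item If $\varepsilon<1/\ell(G)$ and all active trades have integer prices, then $\Phi$ is supported by integral prices that agree with the outcome on $\Phi$.
\item Some competitive prices $p$ satisfy $a_\omega-\tau(G)\varepsilon\le p_\omega\le b_\omega+\tau(G)\varepsilon$ for all $\omega$.
\item The welfare loss of $\Phi$ is at most $\max_{\mathcal T}\sum_{T\in\mathcal T}\fl{\varepsilon\,\fw(T)}$, where $\mathcal T$ ranges over families of trade-disjoint trails.
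\end{enumerate}
The prices in (i) and (ii) can be computed in polynomial time from $G$ and $\sigma$ alone.

Each part is best possible on every network. Part (i) fails for every $\varepsilon\ge1/\tau(G)$, and part (ii) fails for every $\varepsilon\ge1/\ell(G)$. For every $\varepsilon$, the factor $\tau(G)$ in (iii) cannot be lowered and the bound in (iv) is attained.
\end{theorem}

We deduce the theorem in Appendix~\ref{app:game} from two results about a single profile of offers.

\subsection{What the Offers Reveal}

Fix any profile $\sigma$ with active trades $\Phi$. The \emph{residual network} $G_\Phi$ is obtained from $G$ by reversing the active trades. Heads and tails of trades refer to $G_\Phi$. A \emph{route} is a nonempty directed trail $T=(\omega_1,\dots,\omega_k)$ of $G_\Phi$. Its \emph{score} is
\[
c(T)=\sum_{j<k}\fl{a_{\omega_j}-b_{\omega_{j+1}}}+
\begin{cases}
\fl{a_{\omega_k}-b_{\omega_1}}&\text{if $T$ is closed,}\\
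\fl{a_{\omega_k}}+\fl{-b_{\omega_1}}&\text{otherwise.}
\end{cases}
\]
This is an integer, and $c(T)\le\delta(T)$. Let $\Lambda(\sigma)$ be the largest total score of a family of trade-disjoint routes. The empty family has score $0$.

\begin{theorem}\label{thm:offers}
Call a market on $G$ \emph{consistent} if its valuations are integral and fully substitutable and it has $\sigma$ as a Nash equilibrium.
\begin{enumerate}[(i)]
\item Consistent markets exist, and the largest welfare loss of $\Phi$ among them is exactly $\Lambda(\sigma)$.
\item Prices $p$ support $\Phi$ in every consistent market if and only if
\begin{equation}\label{eq:system}
\begin{aligned}
&\fl{a_\omega}\le p_\omega\le\lceil b_\omega\rceil&&\text{for all }\omega,\\
&p_\chi-p_\omega\ge\fl{a_\chi-b_\omega}&&\text{whenever the head of $\chi$ is the tail of $\omega$.}
\end{aligned}
\end{equation}
This system is solvable if and only if $\Lambda(\sigma)=0$, and then it has an integral solution.
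\item The number $\Lambda(\sigma)$, and an integral solution of \eqref{eq:system} if there is one, can be computed with $O(m^3)$ arithmetic and rounding operations.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
(See Appendix~\ref{app:game} for the full proof.) The Nash conditions bound the value of every change of one trade, or of one entering and one leaving trade. Integrality lets us round these bounds down, and substitutability extends them to all changes. The resulting upper envelope is itself fully substitutable, because it is a matroid rank function plus an affine function. It is therefore a worst case among consistent markets.
\end{proof}

The price error is governed by a single route. Let $R(\sigma)$ be the maximum of $0$ and the spreads $\delta(T)$ of all routes $T$.

\begin{proposition}\label{prop:prices}
If $\sigma$ is a Nash equilibrium of a fully substitutable market, then some competitive prices $p$ satisfy $a_\omega-R(\sigma)\le p_\omega\le b_\omega+R(\sigma)$ for all $\omega$.
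\end{proposition}

When no bid exceeds its ask, $p_\omega$ is thus within $R(\sigma)$ of both offers. Both $\Lambda(\sigma)$ and $R(\sigma)$ are at most the total spread $\sum_\omega|\delta_\omega|$ used by \citet{FGLTb}.

\section{The Game with Arbitrary Preferences}\label{sec:general}

Without substitutability, competitive equilibria need not exist. An allocation can then be efficient and still have no supporting prices. We identify the obstructions that take the place of trails.

\subsection{The Exact Threshold}

\begin{definition}
A \emph{weighting} $\lambda$ assigns a number $\lambda^i_S\ge0$ to each pair $(i,S)$ with $\emptyset\ne S\subseteq\Omega_i$. It is \emph{balanced} if, for each trade $\omega$, the sum $\sum_{S\ni\omega}\lambda^i_S$ is the same at both endpoints $i$ of $\omega$. This sum is the \emph{load} $x_\omega$, and $\sum_\omega x_\omega$ is the \emph{size} of $\lambda$.

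The balanced weightings form a pointed rational polyhedral cone. A weighting is \emph{primitive} if it spans an extreme ray of this cone and its entries are integers with greatest common divisor $1$. Let $\beta(G)$ be the largest size of a primitive weighting.
\end{definition}

\begin{theorem}\label{thm:general}
Let $G$ be any network. If $\varepsilon<1/\beta(G)$, then in every market on $G$ with integer valuations, the active trades of every $\varepsilon$-tight Nash equilibrium are supported by real prices.

Conversely, some market on $G$ with finite integer valuations has a $1/\beta(G)$-tight Nash equilibrium whose active trades are not supported by any prices. If $\beta(G)>m$, that market has no competitive equilibrium.
\end{theorem}

The proof, in Appendix~\ref{app:general}, uses Farkas' lemma in one direction and B\'ezout's identity in the other. We claim neither integral prices nor a polynomial algorithm here.

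\subsection{The Size of the Threshold}

Let $\mu$ be the number of trades outside a maximal spanning forest of $G$, and put
\[
h(G)=\sum_{\omega\in\Omega}\log\max\{d_i: i\text{ is an endpoint of }\omega\}.
\]
For a $d$-regular network, $h(G)=m\log d$.

\begin{theorem}\label{thm:beta}
\begin{enumerate}[(i)]
\item Every network satisfies $\beta(G)\le m(m+1)2^{h(G)/2}$ and $\beta(G)\le m(4\Delta)^{\mu/2}$. Every connected network satisfies $\beta(G)\ge m$.
\item There is an absolute constant $c_0>0$ such that $\log\beta(G)\ge c_0h(G)$ for every $12$-edge-connected network.
\item For each $\eta>0$ there is a $\kappa$ such that $\log\beta(G)\ge(\frac12-\eta)h(G)$ for every $\kappa$-edge-connected network.
\end{enumerate}
\end{theorem}

Thus $\beta=m$ on trees. A $\kappa$-edge-connected network has $h\ge m\log\kappa$. Hence $\log\beta=\Theta(h)$ for $\kappa\ge12$, and $\log\beta=(\frac12+o(1))h$ uniformly as $\kappa\to\infty$.

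\begin{proof}[Proof sketch]
(See Appendix~\ref{app:general} for the full proof.) The upper bounds are determinant estimates. For (ii) and (iii) we take three disjoint spanning trees. One carries a common load $t$ to all agents. The other two contain a closed trail through all agents. Each trade outside the trees gives an extra copy of $t$ to one endpoint. An agent with $k$ extra copies can use an ill-conditioned $0/1$ matrix to multiply the difference between the load on the trail and $t$ by $k^{(1/2+o(1))k}$. These factors accumulate along the trail.
\end{proof}

\section{Conclusion}

For integer valuations, the precision at which offers certify a competitive allocation is a property of the network: it is $1/\tau$ under full substitutability and $1/\beta$ in general. The first is never below $1/m$, while the second is exponentially small on every $12$-edge-connected network. Theorem~\ref{thm:general} is exact on all networks, but we have not determined the order of $\log\beta$ for networks that have both many cycles and small cuts.

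\appendix
\section{Proofs}\label{app}

\subsection{Proofs of Section~\ref{sec:game}}\label{app:game}

Fix $\sigma$ with active trades $\Phi$. Let $\In_i$ and $\Out_i$ be the sets of trades entering and leaving $i$ in $G_\Phi$, so that $\Out_i=\Phi_i\sd\Omega_{i\rightarrow}$. Suppose every $v^i(\Phi_i)$ is finite, as it is in any Nash equilibrium. For $S\subseteq\Omega_i$, put
\[
g^i(S)=v^i(\Phi_i\sd S)-v^i(\Phi_i),\qquad
\pi^i(S)=a(S\cap\In_i)-b(S\cap\Out_i).
\]
The valuations $g^i$ define the \emph{residual market} on $G_\Phi$. In it, an allocation $S$ has welfare $W(\Phi\sd S)-W(\Phi)$. Any finite integer functions $g^i$ with $g^i(\emptyset)=0$ arise in this way, from $v^i(\Psi)=g^i(\Psi\sd\Phi_i)-g^i(\Phi_i)$.

\begin{lemma}\label{lem:residual}
\begin{enumerate}[(a)]
\item Prices $p$ support $S$ in the residual market if and only if they support $\Phi\sd S$ in the original market. In particular, $p$ supports $\Phi$ if and only if
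\begin{equation}\label{eq:support}
g^i(S)\le p(S\cap\In_i)-p(S\cap\Out_i)\qquad\text{for all $i$ and $S\subseteq\Omega_i$.}
\end{equation}
\item The profile $\sigma$ is a Nash equilibrium if and only if $g^i\le\pi^i$ for all $i$.
\item The valuation $g^i$ is fully substitutable on $G_\Phi$ if and only if $v^i$ is fully substitutable on $G$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from the identity
\[
u^i(\Phi_i\sd S,p)-u^i(\Phi_i,p)=g^i(S)-p(S\cap\In_i)+p(S\cap\Out_i).
\]
Agent $i$ faces the offer $a_\omega$ on $\In_i$ and $b_\omega$ on $\Out_i$. For inactive trades this holds by definition, and for active trades the two offers coincide. So the identity also gives (b). Part (c) follows from Fact~\ref{fact:FS}, since $g^i(X\sd\Out_i)=v^i(X\sd\Omega_{i\rightarrow})-v^i(\Phi_i)$.
\end{proof}

Call $E\subseteq\Omega_i$ \emph{elementary} if it is a singleton, or consists of one trade of $\In_i$ and one of $\Out_i$.

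\begin{lemma}\label{lem:exchange}
Let $g^i$ be fully substitutable and $g^i(S)$ finite. Each $\omega\in S$ lies in an elementary set $E\subseteq S$ with $g^i(S)\le g^i(E)+g^i(S\setminus E)$. Consequently $S$ has a partition into elementary sets $E_j$ with $g^i(S)\le\sum_jg^i(E_j)$.
\end{lemma}

\begin{proof}
Apply Fact~\ref{fact:FS} to $f(X)=g^i(X\sd\Out_i)$ and the sets $\Out_i$ and $\Out_i\sd S$, taking as $X$ the one that contains $\omega$. Their two set differences are $S\cap\Out_i$ and $S\cap\In_i$, so the resulting set $E$ is elementary and lies in $S$. The exchange inequality reads $g^i(\emptyset)+g^i(S)\le g^i(E)+g^i(S\setminus E)$. The second claim follows by induction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offers}]
Define
\[
\bar g^i(S)=\max\Big\{\sum_j\fl{\pi^i(E_j)}:\ (E_j)\text{ is a partition of $S$ into elementary sets}\Big\}.
\]
Let $\bar{\mathcal M}$ be the market on $G$ with residual valuations $\bar g^i$. In any consistent market, $g^i(E)\le\fl{\pi^i(E)}$ by Lemma~\ref{lem:residual}(b) and integrality. Lemma~\ref{lem:exchange} then gives
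\begin{equation}\label{eq:dominate}
g^i\le\bar g^i\qquad\text{for all }i.
\end{equation}

\emph{The market $\bar{\mathcal M}$ is consistent.} Since $\pi^i$ is additive, $\bar g^i\le\pi^i$, so $\sigma$ is a Nash equilibrium. To check substitutability, put
\[
w(\chi,\omega)=\fl{a_\chi-b_\omega}-\fl{a_\chi}-\fl{-b_\omega}\in\{0,1\}
\qquad(\chi\in\In_i,\ \omega\in\Out_i).
\]
For $X\subseteq\Omega_i$, let $\nu(X)$ be the size of a largest matching between $X\cap\In_i$ and $\Out_i\setminus X$ that uses only pairs with $w=1$. By the definition of $\bar g^i$,
\[
\bar g^i(X\sd\Out_i)=\sum_{\chi\in X\cap\In_i}\fl{a_\chi}+\sum_{\omega\in\Out_i\setminus X}\fl{-b_\omega}+\nu(X).
\]
Consider the transversal matroid on $\Omega_i$ that has one slot for each $\omega\in\Out_i$. This slot can be filled by $\omega$ itself or by any $\chi\in\In_i$ with $w(\chi,\omega)=1$. A largest matching of $X$ to slots can be modified so that each $\omega\in X\cap\Out_i$ fills its own slot. So $X$ has rank $|X\cap\Out_i|+\nu(X)$. The displayed function is therefore a matroid rank function plus an affine function, and it is M$^\natural$-concave.

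\emph{Part (i).} By \eqref{eq:dominate}, the largest loss occurs in $\bar{\mathcal M}$ and equals $\max_{S\subseteq\Omega}\sum_i\bar g^i(S\cap\Omega_i)$. Fix $S$ and an elementary partition of each $S\cap\Omega_i$. For each part $\{\chi,\omega\}$ with $\chi\in\In_i$ and $\omega\in\Out_i$, draw a \emph{link} from $\chi$ to $\omega$. Every trade has at most one outgoing link, determined at its head, and at most one incoming link, determined at its tail. So the links split $S$ into paths and cycles, and each of these is a route.

The score of such a route is at least the sum of $\fl{\pi^i(E)}$ over its parts. Indeed, the two are equal unless a path of links happens to be a closed route, and then we use $\fl{x}+\fl{y}\le\fl{x+y}$. Conversely, trade-disjoint routes define a set $S$ and elementary partitions whose total value is their total score. Hence the maximum is $\Lambda(\sigma)$.

\emph{Part (ii).} By \eqref{eq:support} and \eqref{eq:dominate}, $p$ supports $\Phi$ in every consistent market if and only if it does so in $\bar{\mathcal M}$. The right side of \eqref{eq:support} is additive in $S$. So this holds if and only if $\fl{\pi^i(E)}\le p(E\cap\In_i)-p(E\cap\Out_i)$ for all $i$ and all elementary $E$, which is \eqref{eq:system}. By Fact~\ref{fact:CE}, such prices exist if and only if $\Phi$ is efficient in $\bar{\mathcal M}$, that is, $\Lambda(\sigma)=0$. If $p$ solves \eqref{eq:system}, so does its componentwise floor.

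\emph{Part (iii).} The system \eqref{eq:system} consists of $O(m^2)$ bounds and difference constraints with integer data, so the Bellman--Ford algorithm solves it in $O(m^3)$ steps. To compute $\Lambda$, put $z_\omega=\fl{a_\omega}+\fl{-b_\omega}$, and put $w(\chi,\omega)=0$ when the head of $\chi$ is not the tail of $\omega$. By the proof of (i), $\Lambda$ is the maximum of $z(S)$ plus the total $w$-weight of the links. This equals the maximum, over permutations $\rho$ of $\Omega$, of
\[
\sum_{\rho(\omega)=\omega}\max\{z_\omega,0\}+\sum_{\rho(\omega)\ne\omega}\big(z_\omega+w(\omega,\rho(\omega))\big).
\]
In one direction, close each path of links into a cycle and fix the trades outside $S$. In the other, let $S$ omit only the fixed points with $z_\omega\le0$, and link $\omega$ to $\rho(\omega)$ when $w(\omega,\rho(\omega))=1$. Neither step lowers the value. The displayed problem is an assignment problem, which is solvable in $O(m^3)$ steps.
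\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:prices}]
We work in the residual market. Write $R=R(\sigma)$, $L_\omega=a_\omega-R$ and $U_\omega=b_\omega+R$. Since $R\ge\max\{0,\delta_\omega\}$, we have $L_\omega\le U_\omega$.

Insert a dealer into each trade $\omega$. She can buy a copy $\omega'$ from the tail of $\omega$ and sell a copy $\omega''$ to its head. She has value $0$ for both or neither, $L_\omega$ for $\omega'$ alone, and $-U_\omega$ for $\omega''$ alone. Because $L_\omega\le U_\omega$, her function in Fact~\ref{fact:FS} is submodular on two elements. So the enlarged market is fully substitutable, with real values.

An allocation of the enlarged market is an arbitrary family of sets $S^i\subseteq\Omega_i$, $i\in I$. Call a trade \emph{imported} if it lies in the set of its head only, and \emph{exported} if it lies in the set of its tail only. The welfare is
\[
\sum_ig^i(S^i)-\sum_{\omega\text{ imported}}U_\omega+\sum_{\omega\text{ exported}}L_\omega.
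\]
Choose an efficient allocation that minimizes $\sum_i|S^i|$. Each $g^i(S^i)$ is finite.

\emph{No trade is imported.} Suppose $\omega_1$ is imported. We delete trades in stages. At stage $j$, the trade $\omega_j$ lies in the current set of its head $i$ but not in that of its tail. Delete from the set of $i$ the elementary set $E_j\ni\omega_j$ given by Lemma~\ref{lem:exchange}. Her value stays finite and falls by at most $g^i(E_j)\le\pi^i(E_j)$. If $E_j=\{\omega_j\}$, stop. Otherwise write $E_j=\{\omega_j,\omega_{j+1}\}$. Continue if $\omega_{j+1}$ lies in the set of its head, and stop if it does not. In the latter case $\omega_{j+1}$ was exported.

A processed trade is absent at both ends and cannot recur. So the trades encountered form a route $T=(\omega_1,\dots,\omega_k)$, and at the end all of them are absent at both ends. If we stopped at a singleton, the original agents lose at most
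\[
\sum_{j<k}(a_{\omega_j}-b_{\omega_{j+1}})+a_{\omega_k}=b_{\omega_1}+\delta(T)\le U_{\omega_1},
\]
and the dealers gain $U_{\omega_1}$. If we stopped at an exported trade, the original agents lose at most $b_{\omega_1}+\delta(T)-a_{\omega_k}\le U_{\omega_1}-L_{\omega_k}$, and the dealers gain $U_{\omega_1}-L_{\omega_k}$. In both cases welfare does not fall and the sets shrink, which is a contradiction.

\emph{No trade is exported.} Suppose $\omega_1$ is exported. Run the same procedure with heads and tails interchanged. As no trade is imported, it stops at a singleton, and $T=(\omega_k,\dots,\omega_1)$ is a route. The original agents lose at most $\delta(T)-a_{\omega_1}\le-L_{\omega_1}$, and the dealers gain $-L_{\omega_1}$. This is again a contradiction.

\emph{Prices.} It follows that $S^i=S\cap\Omega_i$ for a single set $S\subseteq\Omega$. By Fact~\ref{fact:CE}, some prices $p'_\omega$ for $\omega'$ and $p''_\omega$ for $\omega''$ support this allocation. Optimality for the dealer of $\omega$ gives
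\[
\begin{aligned}
&p''_\omega\le p'_\omega,\quad p''_\omega\le U_\omega,\quad p'_\omega\ge L_\omega&&\text{if }\omega\notin S,\\
&p'_\omega\le p''_\omega,\quad p'_\omega\le U_\omega,\quad p''_\omega\ge L_\omega&&\text{if }\omega\in S.
\end{aligned}
\]
In either case some $p_\omega\in[L_\omega,U_\omega]$ lies between $p'_\omega$ and $p''_\omega$. For each original agent, moving to $p$ weakly improves the terms of her trades in $S$ and weakly worsens those of her other trades. So $p$ supports $S$ in the residual market. By Lemma~\ref{lem:residual}(a), it is competitive in the original market.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A route is a trail of $G$ whose forward trades are exactly its inactive trades. Hence $c(T)\le\delta(T)\le\varepsilon\,\fw(T)$, and so $c(T)\le\fl{\varepsilon\,\fw(T)}$. Theorem~\ref{thm:offers} now gives (i) and (iv), and Proposition~\ref{prop:prices} gives (iii).

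For (ii), we show that every route $T$ has $c(T)\le0$. If $T$ has no active trade, it is a directed trail of $G$, so $c(T)\le\varepsilon\ell<1$. Otherwise, the integers $a_\omega=b_\omega$ of its active trades can be taken out of the floors in $c(T)$, and they cancel. The remaining terms split according to the maximal runs of consecutive inactive trades, read cyclically if $T$ is closed. Each run is a directed trail of $G$. It contributes an integer that is at most its total spread, which is at most $\varepsilon\ell<1$. Thus $\Lambda(\sigma)=0$, and \eqref{eq:system} has an integral solution. Its first line forces $p_\omega=a_\omega$ on active trades. The running time in (i) and (ii) follows from Theorem~\ref{thm:offers}(iii).

\emph{Sharpness of (i), (ii) and (iv).} Let $\mathcal T$ be any family of trade-disjoint trails. On a trail with trades $\omega_1,\dots,\omega_k$, let $f_j$ count the forward trades among the first $j$, and set
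\[
b_{\omega_j}=\varepsilon f_{j-1},\qquad a_{\omega_j}=\varepsilon f_j.
\]
Set all other offers to $0$. This profile is $\varepsilon$-tight, and each $T\in\mathcal T$ is a route with score $\fl{\varepsilon\,\fw(T)}$. By Theorem~\ref{thm:offers}(i), some consistent market has loss at least $\sum_{T\in\mathcal T}\fl{\varepsilon\,\fw(T)}$. So (iv) is attained. If $\varepsilon\ge1/\tau$, a single trail with $\fw(T)=\tau$ gives an inefficient, and hence unsupported, allocation. If $\varepsilon\ge1/\ell$, a longest directed trail does the same, and then all active trades have price $0$.

\emph{Sharpness of (iii).} Take a single trail with $\fw(T)=\tau$ and the profile above, and lower all offers on the trail by $\tau\varepsilon$. Then $b_{\omega_1}=-\tau\varepsilon$ and $a_{\omega_k}=0$. Fix an integer $K\ge\tau\varepsilon$, and define residual valuations as sums of the following terms. For $j<k$, the head of $\omega_j$ gets $-K$ if her set contains exactly one of $\omega_j,\omega_{j+1}$. The tail of $\omega_1$ gets $-K$ if her set contains $\omega_1$.

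The terms of each agent involve disjoint sets of trades and are fully substitutable, so each $g^i$ is fully substitutable. All offers lie in $[-K,0]$, we have $a_{\omega_j}=b_{\omega_{j+1}}$, and an agent faces the offer $0$ on any trade outside her terms. Hence $g^i\le\pi^i$, and the profile is a Nash equilibrium. Since $g^i\le0$, the allocation $\Phi$ is efficient, so all competitive prices satisfy \eqref{eq:support}. The sets $\{\omega_j,\omega_{j+1}\}$ at the head of $\omega_j$, and $\{\omega_k\}$ at its head, give
\[
p_{\omega_1}\ge p_{\omega_2}\ge\dots\ge p_{\omega_k}\ge0=b_{\omega_1}+\tau\varepsilon.\qedhere
\]
\end{proof}

\subsection{Proofs of Section~\ref{sec:general}}\label{app:general}

We use two properties of the cone of balanced weightings. First, every balanced weighting is a nonnegative combination of primitive ones whose supports lie in its own.

Second, let $\lambda$ be primitive. Let $M$ have one row per trade and one column per pair $(i,S)$ in the support of $\lambda$. That column is $+1$ on $S\cap\Omega_{i\leftarrow}$, $-1$ on $S\cap\Omega_{i\rightarrow}$, and $0$ elsewhere. Then
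\begin{equation}\label{eq:kernel}
\ker M=\R\lambda.
\end{equation}
Indeed, if a kernel vector $y$ were not proportional to $\lambda$, then $\lambda\pm sy$ would be balanced weightings for small $s>0$, and $\lambda$ would not be extreme.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Write $\beta=\beta(G)$. Let $\sigma$ be an $\varepsilon$-tight Nash equilibrium whose active trades are not supported. Then \eqref{eq:support} is infeasible. Farkas' lemma gives a balanced weighting $\lambda$, supported on pairs with $g^i(S)$ finite, such that $\sum\lambda^i_Sg^i(S)>0$. By decomposing it, we may take $\lambda$ primitive. The sum is then a positive integer, and Lemma~\ref{lem:residual}(b) gives
\[
1\le\sum_{i,S}\lambda^i_Sg^i(S)\le\sum_{i,S}\lambda^i_S\pi^i(S)=\sum_\omega x_\omega\delta_\omega\le\varepsilon\beta.
\]
This proves the first statement.

For the converse, let $\lambda$ be primitive of size $\beta$. Its entries are coprime, so there are integers $z^i_S$ on its support with $\sum\lambda^i_Sz^i_S=1$. Since $\sum\lambda^i_S|S\cap\Omega_{i\leftarrow}|=\beta$, the vector with entries $z^i_S-|S\cap\Omega_{i\leftarrow}|/\beta$ is orthogonal to $\lambda$. By \eqref{eq:kernel}, it equals $M^{\top}b$ for some $b\in\R^\Omega$.

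Use the bids $b_\omega$ and the asks $a_\omega=b_\omega+1/\beta$. No trade is active, and $\pi^i(S)=z^i_S$ on the support of $\lambda$. Put $v^i(S)=\fl{\pi^i(S)}$ for all $i$ and $S$. By Lemma~\ref{lem:residual}(b), the profile is a $1/\beta$-tight Nash equilibrium. If some prices supported $\emptyset$, summing \eqref{eq:support} with the weights $\lambda$ would give $1\le0$.

Finally, $W(\Psi)\le\delta(\Psi)\le m/\beta$ for all $\Psi$. If $\beta>m$, integrality shows that $\emptyset$ is efficient. By Fact~\ref{fact:CE}, any competitive prices would support it, so there are none.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}(i)]
If $G$ is connected, a balanced weighting supported on the pairs $(i,\Omega_i)$ has all these weights equal. So the weighting with all of them equal to $1$ is primitive, and its size is $m$.

Now let $\lambda$ be any primitive weighting, with $N$ pairs in its support. By \eqref{eq:kernel}, $M$ has rank $N-1\le m$. Let $M'$ consist of $N-1$ independent rows, indexed by $\Omega'\subseteq\Omega$. The signed maximal minors of $M'$ form a nonzero integer vector in the kernel. As the entries of $\lambda$ are coprime, this vector is $s\lambda$ for a nonzero integer $s$.

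In a nonzero minor, the columns $(i,S)$ can be matched to distinct trades $\omega\in S$. Each column has Euclidean norm at most $\sqrt{d_i}$, and $i$ is an endpoint of its matched trade. Hadamard's inequality therefore bounds each minor, and hence each entry of $\lambda$, by $2^{h(G)/2}$. So each load is at most $(m+1)2^{h(G)/2}$, which gives the first bound.

For the second bound, let $k_i$ count the columns of agent $i$, and let $I'=\{i:k_i\ge1\}$. By balance, both endpoints of each trade in $\Omega'$ lie in $I'$. So $(I',\Omega')$ is a subgraph of $G$, and
\[
\sum_{i\in I'}(k_i-1)=|\Omega'|+1-|I'|\le\mu.
\]
Fix $\omega$ with $x_\omega>0$, and append to $M'$ the $0/1$ row that computes the load of $\omega$ at its buyer. The resulting square matrix has determinant $\pm sx_\omega$. Split each row of $M'$ into its buyer's part and its seller's part, and expand by multilinearity. This gives one term for each assignment of the trades in $\Omega'$ to endpoints.

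A term vanishes unless each agent $i$ receives exactly $k_i$ rows, counting the appended one. At most $2^\mu$ assignments satisfy this. Indeed, once the trades outside a maximal forest of $(I',\Omega')$ are assigned, the rest are determined by removing leaves one at a time.

Up to sign, a nonzero term is a product of determinants of nonsingular $0/1$ matrices of orders $k_i$, $i\in I'$. Each row of agent $i$'s matrix is the incidence vector of a trade in $\Omega_i$, so $k_i\le\Delta$. One elimination step reduces a $0/1$ determinant of order $k$ to a determinant of order $k-1$ with entries in $\{0,\pm1\}$. By Hadamard's inequality, agent $i$'s factor is thus at most $\Delta^{(k_i-1)/2}$ in absolute value. Hence $x_\omega\le2^\mu\Delta^{\mu/2}$, and summing over $\omega$ gives the second bound.
\end{proof}

For the lower bounds, let $\gamma(r)$ be the largest absolute value of an entry in the inverse of an invertible $r\times r$ matrix with entries in $\{0,1\}$. Clearly $\gamma(r)\ge1=\gamma(1)$.

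\begin{lemma}\label{lem:product}
Suppose $G$ contains three trade-disjoint spanning trees, and call the trades outside them \emph{spare}. Order the agents arbitrarily, assign each spare trade to its later endpoint, and let $k_i$ be the number assigned to $i$. Then $\beta(G)\ge\prod_i\gamma(k_i+1)$.
\end{lemma}

\begin{proof}
Let the trees be $B$, $B'$ and $B''$, and let $i_0$ be the first agent, so that $k_{i_0}=0$. Following \citet{J79}, pair up the vertices of odd degree in $B'$, and add to $B'$ the symmetric difference of the paths in $B''$ that join the pairs. The result is connected and spanning, and all its degrees are even. It therefore has an Euler tour $\omega_1,\dots,\omega_K$ that starts and ends at $i_0$. For $1\le j<K$, \emph{passage} $j$ is the visit to the agent between $\omega_j$ and $\omega_{j+1}$. Mark one passage through each agent other than $i_0$.

\emph{Admissible bundles.} For each agent $i$, let $P^i_0$ consist of her trades in $B$ and her spare trades that are assigned to the other endpoint. This set is nonempty. For $i\ne i_0$, put $r=k_i+1$ and let $j$ be her marked passage. Let $P^i_1,\dots,P^i_{r-1}$ be the singletons of the spare trades assigned to her, and put $P^i_r=\{\omega_j\}$ and $P^i_{r+1}=\{\omega_{j+1}\}$. We call these $r+2$ disjoint sets her \emph{ports}.

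Choose an invertible $0/1$ matrix $A$ of order $r$ such that $\alpha_i=(A^{-1})_{1r}$ has absolute value $\gamma(r)$. This is possible by permuting rows and columns. For $q=1,\dots,r$, define $y^q\in\{0,1\}^{\{0,\dots,r+1\}}$ by
\[
y^q_0=0,\qquad y^q_l=A_{lq}\quad(1\le l\le r),\qquad y^q_{r+1}=\begin{cases}1&q=1,\\0&q\ne1.\end{cases}
\]
The following bundles are \emph{admissible}:
\begin{itemize}
\item for $i\ne i_0$, the unions of ports with incidence vectors $\one$, $y^q$ and $\one-y^q$, for $1\le q\le r$;
\item for the agent of each unmarked passage $j$, the bundle $\{\omega_j,\omega_{j+1}\}$;
\item for $i_0$, the bundles $P^{i_0}_0$, $\{\omega_1\}$ and $\{\omega_K\}$.
\end{itemize}
All of them are nonempty. At each agent, the ports (if $i\ne i_0$) and the bundles of the last two kinds partition $\Omega_i$.

\emph{Deviations are multiplied.} Consider a balanced weighting supported on admissible bundles. All trades in $P^i_0$ have the same load. Since $B$ is a spanning tree, this load has the same value $t$ for all $i$. Every spare trade lies in the set $P_0$ of its earlier endpoint, so it also has load $t$. Put $\xi_j=x_{\omega_j}-t$. At an unmarked passage, $\xi_{j+1}=\xi_j$.

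At the marked passage $j$ of agent $i$, the vector of port loads is a linear combination of $\one,y^1,\dots,y^r$. Coordinate $0$ shows that it has the form $t\one+\sum_q\theta_qy^q$. Coordinates $1,\dots,r$ give $A\theta=(0,\dots,0,\xi_j)^{\top}$. Coordinate $r+1$ then gives $\xi_{j+1}=\theta_1=\alpha_i\xi_j$. Therefore
\begin{equation}\label{eq:amplify}
\xi_K=\xi_1\prod_{i\ne i_0}\alpha_i.
\end{equation}

\emph{A nonzero deviation is feasible.} Set $\xi_1=1$, and define $\xi_2,\dots,\xi_K$ by the recursion just derived. At a marked passage $j$, let $\theta=A^{-1}(0,\dots,0,\xi_j)^{\top}$, with positive and negative parts $\theta^+$ and $\theta^-$. Give weight $\theta_q^+$ to $y^q$, weight $\theta_q^-$ to $\one-y^q$, and weight $t-\sum_q\theta^-_q$ to $\one$. The port loads are then $t\one+\sum_q\theta_qy^q$. Give the bundle of an unmarked passage $j$ the weight $t+\xi_j$. Give $P_0^{i_0}$, $\{\omega_1\}$ and $\{\omega_K\}$ the weights $t$, $t+\xi_1$ and $t+\xi_K$.

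For large $t$, all weights are nonnegative. At both endpoints, $\omega_j$ has load $t+\xi_j$, each trade of $B$ and each spare trade has load $t$, and every other trade has load $0$. So this weighting is balanced.

\emph{Passing to a primitive weighting.} Decompose this weighting into primitive ones, all supported on admissible bundles. Since $\xi_1$ is a linear function of the weights, one of them has $\xi_1\ne0$. Its loads are integers, so $|\xi_1|\ge1$. By \eqref{eq:amplify}, $|\xi_K|\ge\prod_i\gamma(k_i+1)$. As $\xi_K$ is the difference of two nonnegative loads, the size is at least $|\xi_K|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}(ii) and (iii)]
We use two published results. Every $2s$-edge-connected multigraph has $s$ edge-disjoint spanning trees \citep{NW61,T61}. Also, $\gamma(r)=r^{(1/2+o(1))r}$ as $r\to\infty$ \citep{AV97}. The latter implies that for each $\zeta\in(0,\frac12)$ there is a constant $C_\zeta\ge0$ with
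\[
\log\gamma(k+1)\ge(\tfrac12-\zeta)k\log k-C_\zeta k\qquad\text{for all }k\ge0,
\]
where $0\log0=0$.

Let $G$ be $2s$-edge-connected with $s\ge6$. Weight each trade by its term in $h(G)$, and take the three lightest of $s$ disjoint spanning trees. Their total weight is at most $3h(G)/s$. Apply Lemma~\ref{lem:product} with the agents in order of nondecreasing degree. Each spare trade is assigned to an endpoint of largest degree, so $\sum_ik_i\log d_i\ge(1-3/s)h(G)$. For $k_i\ge1$ we have $k_i\log(d_i/k_i)\le d_i$. Since $\sum_id_i=2m$, it follows that
\[
\sum_ik_i\log k_i\ge(1-3/s)h(G)-2m.
\]
Together with $\sum_ik_i\le m$, this gives
\begin{equation}\label{eq:lower}
\log\beta(G)\ge(\tfrac12-\zeta)(1-3/s)h(G)-(C_\zeta+1)m.
\end{equation}
All degrees are at least $2s$, so $m\le h(G)/\log(2s)$. Choosing first $\zeta$ small and then $s$ large proves (iii).

For (ii), take $s=6$ and $\zeta=1/4$. Then \eqref{eq:lower} reads $\log\beta(G)\ge h(G)/8-Cm$, for an absolute constant $C$. It remains to bound $m$ in terms of $\log\beta(G)$.

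We use a classical example \citep[see][]{GS84}. Take the lower triangular Toeplitz matrix of order $k+1$ whose first column lists the coefficients of $1+z+z^3+z^5+\cdots=(1+z-z^2)/(1-z^2)$. The first column of its inverse lists the coefficients of
\[
\frac{1-z^2}{1+z-z^2}=1+\sum_{j\ge1}F_j(-z)^j,
\]
where the $F_j$ are the Fibonacci numbers. Hence $\gamma(k+1)\ge\varphi^{k-2}$ for all $k\ge0$, with $\varphi=(1+\sqrt5)/2$.

Since $m\ge6n$, we have $\sum_i(k_i-2)=m-3(n-1)-2n\ge m/6$. Lemma~\ref{lem:product} gives $\log\beta(G)\ge(m/6)\log\varphi\ge m/9$. Therefore $h(G)/8\le(1+9C)\log\beta(G)$, which proves (ii).
\end{proof}

\end{document}
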